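# Differentially Private Bayesian Optimization at the Optimal Rate for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-parameters tuned on sensitive records can reveal those records. Kusner, Gardner, Garnett and Weinberger (2015) showed how to release them privately when the validation gains of neighboring datasets are Gaussian processes with correlation at least $1-\kappa$. Their error bound does not vanish, however many evaluations are made and however small $\kappa$ is. We determine the price of privacy in their model. For every kernel on a finite domain, it is a fraction $\min\{1,\kappa\log(1/\delta)/\epsilon^2\}$ of the expected maximum gain, up to one logarithmic factor and for small $\delta$. This is quadratic in the ratio $\sqrt\kappa/\epsilon$, whereas the guarantee of the exponential mechanism is linear in it. The upper bound comes from a reduction that makes any optimizer private with no extra evaluations. The lower bound holds even for algorithms that see the whole objective. Finally, for gains that are sums over records, we obtain the quadratic rate with pure differential privacy that holds whether or not the prior is correct.

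## 1 Introduction

Bayesian optimization is a standard way to choose the hyper-parameters of a learning algorithm. Its choice depends on a validation set, which may consist of medical or financial records. Whoever publishes that choice needs to know how much validation gain must be given up to protect them.

Kusner et al. (2015) posed this question in the framework of differential privacy (Dwork et al., 2006), with a Gaussian process (GP) prior over both hyper-parameters and datasets. They run GP-UCB and then apply the exponential mechanism to the posterior mean. Runs on neighboring datasets may explore different regions, so their bound on the sensitivity of the posterior mean is large, and so is the error.

We instead perturb the objective before the search begins, by rotating it slightly toward an independent draw from the prior. The optimizer then faces a problem with exactly the original distribution, and a small rotation by angle $\tau$ costs only a fraction of order $\tau^2$ of the gain. Our contributions are:

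- a reduction that makes any optimizer private, at an additive cost that is quadratic in $\sqrt\kappa/\epsilon$ and independent of the number of evaluations;
- a refinement for exact observations and a lower bound for every kernel, which together give the exact dependence on $\kappa$, $\epsilon$ and $\delta$;
- an algorithm with the quadratic rate whose privacy needs no GP assumption, again with a nearly matching lower bound.

Section 2 describes the model and states the main theorem.

## 2 Background

**Bayesian optimization.** Let $\Lambda$ be a set of $N\ge2$ hyper-parameter settings, and let $f=f_{\mathcal V}:\Lambda\to\mathbb R$ be the gain on a validation set $\mathcal V$. An optimizer adaptively chooses $\lambda_1,\dots,\lambda_T$ and observes $v_t=f(\lambda_t)+\alpha_t$, with independent $\alpha_t\sim\mathcal N(0,\sigma^2)$ and $\sigma\geq0$. It then recommends a point $\hat\lambda$. Its *regret* is $\mathbb E[f(\lambda^*)-f(\hat\lambda)]$, where $\lambda^*$ maximizes $f$.

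**Setting.** Two datasets are *neighbors* if they differ in one record. We use the model of Kusner et al.

**Assumption 1.** *The values $f_{\mathcal V}(\lambda)$ are jointly centered Gaussian with known covariance $k_1(\mathcal V,\mathcal V')k_2(\lambda,\lambda')$, where $k_1(\mathcal V,\mathcal V)=k_2(\lambda,\lambda)=1$. All neighbors satisfy $k_1(\mathcal V,\mathcal V')\ge1-\kappa$.*

Throughout, $0<\kappa\le1/2$, $0<\epsilon\le1$ and $0<\delta\le1/e$. The letters $c,C$ denote positive absolute constants. Put
$$w=\mathbb E\max_\lambda f(\lambda)\le\sqrt{2\log N},\qquad \zeta=\frac{\kappa\log(1/\delta)}{\epsilon^2}.$$
A recommendation that ignores the data has regret exactly $w$.

Write $f(\lambda)=\langle\psi_\lambda,x\rangle$, where the vectors $\psi_\lambda$ span $\mathbb R^n$ and $x\sim\mathcal N(0,I_n)$. Neighbors with $k_1(\mathcal V,\mathcal V')=\rho$ correspond to
$$x=\sqrt\rho\,u+\sqrt{1-\rho}\,y,\qquad x'=\sqrt\rho\,u+\sqrt{1-\rho}\,y',\tag{1}$$
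with $u,y,y'$ independent standard Gaussian vectors.

Let $d(\lambda,\lambda')=\|\psi_\lambda-\psi_{\lambda'}\|$. We identify points at distance zero and assume that $N\ge2$ points remain, so $\lambda^*$ is almost surely unique. Since $\mathbb E\max\{f(\lambda),f(\lambda')\}=d(\lambda,\lambda')/\sqrt{2\pi}$, the diameter $D$ of $\Lambda$ satisfies
$$D\le\sqrt{2\pi}\,w.\tag{2}$$
The gap $r_\lambda(x)=f(\lambda^*)-f(\lambda)$ is nonnegative, convex, positively homogeneous and $D$-Lipschitz in $x$.

**Contributions.** Theorem 2 of Kusner et al. bounds the difference between $f(\lambda^*)$ and the posterior mean at the released point. Its right-hand side is at least
$$2\sqrt{\beta_T}+\frac{4\sqrt{\beta_{T+1}}}{\epsilon}\log N,\qquad \beta_t=2\log\frac{Nt^2\pi^2}{3\delta},$$
which exceeds $w$ for all $T$ and $\kappa$. A stronger benchmark evaluates all of $f$ exactly and applies the exponential mechanism (McSherry and Talwar, 2007) with the high-probability sensitivity $\Delta=2\sqrt{\kappa\log(N/\delta)}$. Its standard regret guarantee is
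$$\frac{4\sqrt{\kappa\log(N/\delta)}\,\log N}{\epsilon}.\tag{3}$$

Let $R_T^\circ$ be the infimum of the regret over all algorithms with $T$ evaluations. Let $R_T^{\rm priv}$ be the infimum over those that are $(\epsilon,\delta)$-private in the sense of Definition 1 below.

**Main Theorem.** *Under Assumption 1, for every kernel $k_2$, every $T$ and every $\sigma\ge0$,*
$$R_T^{\rm priv}\le R_T^\circ+Cw\min\{1,\zeta\log(N/\kappa)\}.\tag{4}$$
*If $\sigma=0$ and $T\ge N$, then*
$$R_T^{\rm priv}\le Cw\min\{1,\zeta\log N\}.\tag{5}$$
*Conversely, suppose some neighbors have $k_1=1-\kappa$, and $\delta\le10^{-7}\kappa$. Then for every $k_2$, $T$ and $\sigma$,*
$$R_T^{\rm priv}\ge\max\big\{R_T^\circ,\ cw\min\{1,\zeta\}\big\}.\tag{6}$$
*The factor $\log N$ in (5) cannot be replaced by $o(\log N)$.*

Theorems 2, 5, 6 and 7 prove these four claims in order. As $\min\{1,t\}\le\sqrt t$, bound (5) is never worse than (3) by more than a constant factor. When $\zeta\log N<1$, it is better by a factor of order at least $(\zeta\log N)^{-1/2}$.

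### 2.1 Differential privacy

Until Section 6, algorithms see the dataset only through $f_{\mathcal V}$. Such an algorithm is described by the probabilities $p_\lambda(x)$ that it releases $\lambda$ on objective $x$.

**Definition 1.** An algorithm is *$(\epsilon,\delta)$-private* if, for every ordered pair of neighbors,
$$\mathbb E\sum_\lambda\big(p_\lambda(x)-e^\epsilon p_\lambda(x')\big)_+\le\delta.\tag{7}$$
It is *strongly $(\epsilon,\delta)$-private* if, for every such pair, with probability at least $1-\delta$ we have $e^{-\epsilon}p_\lambda(x')\le p_\lambda(x)\le e^\epsilon p_\lambda(x')$ for all $\lambda$.

Condition (7) says that $\Pr[\mathcal A(\mathcal V)\in S]\le e^\epsilon\Pr[\mathcal A(\mathcal V')\in S]+\delta$, even if the attacker chooses $S$ knowing both objectives. The probability includes the draw from the prior. This is the guarantee given by the argument of Kusner et al., whose sensitivity bound may fail with probability $\delta$ for each pair. Strong privacy implies (7).

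Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the standard bounds $\Pr[|Z|>t]\le e^{-t^2/2}$ for $Z\sim\mathcal N(0,1)$, and
$$\varphi(z)\le(1+L)\Phi(z)\quad\text{for }L\ge0,\ z\ge-L.\tag{8}$$
We also use Gaussian concentration (Boucheron et al., 2013). If $F$ is $b$-Lipschitz and $y\sim\mathcal N(0,I)$, then for all real $t$,
$$\mathbb Ee^{t(F(y)-\mathbb EF(y))}\le e^{t^2b^2/2},\qquad \operatorname{Var}F(y)\le b^2.\tag{9}$$
The following smoothing property is well known (Bakry and Ledoux, 1996; Cohen et al., 2019).

**Lemma 1.** *Let $q:\mathbb R^n\to[0,1]$ be measurable, $b>0$, and $\bar q(v)=\mathbb Eq(v+by)$. Then*
$$\bar q(v')\ge\Phi\big(\Phi^{-1}(\bar q(v))-\|v-v'\|/b\big).$$
*In particular, $\|\nabla\bar q\|\le\varphi(\Phi^{-1}(\bar q))/b$.*

*Proof.* Consider all tests with mean $\bar q(v)$ under $\mathcal N(v,b^2I)$. By the Neyman–Pearson lemma, a half-space with normal $v'-v$ has the least mean under $\mathcal N(v',b^2I)$. That mean is the right-hand side. Let $v'\to v$ for the gradient bound. ∎

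Our notion of sensitivity is the Lipschitz constant of $\log p_\lambda$. The distance $\|x-x'\|$ can be about $\sqrt{2\kappa n}$, and $n$ may equal $N$. The next lemma shows that the dimension nevertheless plays no role.

**Lemma 2.** *If every $\log p_\lambda$ is $1/(3\sqrt\zeta)$-Lipschitz, the algorithm is $(\epsilon,\delta)$-private. If this holds with $\delta/N$ in place of $\delta$ in the definition of $\zeta$, it is strongly $(\epsilon,\delta)$-private.*

*Proof.* Fix $\lambda$ and condition on $u$ in (1). Then $\log p_\lambda(x)=F(y)$ and $\log p_\lambda(x')=F(y')$, where $F$ is $b$-Lipschitz with $b^2=\epsilon^2/(9\log(1/\delta))$. Let $t=2\log(1/\delta)/\epsilon\ge2$. Independence, (9) and Jensen's inequality give
$$\mathbb E\big[p_\lambda(x)^{1+t}p_\lambda(x')^{-t}\mid u\big]\le e^{\mathbb EF}e^{((1+t)^2+t^2)b^2/2}\le e^{2t^2b^2}\,\mathbb E[p_\lambda(x)\mid u].$$
We have $(p-e^\epsilon p')_+\le e^{-t\epsilon}p^{1+t}p'^{-t}$. Summing over $\lambda$ therefore bounds the left side of (7) by $e^{2t^2b^2-t\epsilon}=\delta^{10/9}$.

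For the second claim, $b^2=\epsilon^2/(9\log(N/\delta))$. By (9),
$$\Pr[|F(y)-F(y')|>\epsilon]\le2e^{-\epsilon^2/(4b^2)}\le\delta/N.$$
A union bound over $\lambda$ finishes the proof. ∎

We prove (4) and (5) through Lemma 2. Both therefore also hold for strong privacy, with $\log(N/\delta)$ in place of $\log(1/\delta)$.

## 3 With observation noise

Algorithm 1 wraps an arbitrary optimizer $\mathcal B$. The auxiliary process $g$ is kept secret. It is needed only at the queried points, so it can be sampled sequentially.

> **Algorithm 1: Private optimization by rotation**
>
> **Input:** optimizer $\mathcal B$; $T$; $(\epsilon,\delta)$; $\eta\in(0,1/2]$.
> 1. Set $\tau^2=\min\{1,50\zeta\log(N/\eta)\}$ and draw $g\sim\mathcal{GP}(0,k_2)$.
> 2. When $\mathcal B$ queries $\lambda_t$, observe $v_t$, draw $\alpha_t'\sim\mathcal N(0,\sigma^2)$, and answer $\sqrt{1-\tau^2}\,v_t+\tau(g(\lambda_t)+\alpha_t')$.
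> 3. Let $\hat\lambda$ be the recommendation of $\mathcal B$ after $T$ queries.
>
> **Return:** $\tilde\lambda=\hat\lambda$ with probability $1-\eta$, and a uniform point of $\Lambda$ otherwise.

The optimizer sees evaluations of $\tilde f=\sqrt{1-\tau^2}f+\tau g$ with independent $\mathcal N(0,\sigma^2)$ noise, and $\tilde f$ has the same law as $f$.

### 3.1 Private hyper-parameters

We bound the sensitivity, deduce privacy, and then bound the regret.

**Theorem 1.** *Let $L=\sqrt{2\log(N/\eta)}$. For Algorithm 1, every $\log p_\lambda$ is Lipschitz with constant $(1+L)\sqrt{1-\tau^2}/\tau$.*

*Proof.* Let $q_\lambda(v)$ be the probability that $\mathcal B$ recommends $\lambda$ when run on objective $v\in\mathbb R^n$. Then
$$p_\lambda=(1-\eta)\bar q_\lambda+\eta/N,\qquad \bar q_\lambda(x)=\mathbb Eq_\lambda\big(\sqrt{1-\tau^2}\,x+\tau y\big).$$
Put $z=\Phi^{-1}(\bar q_\lambda(x))$. Lemma 1 gives $\|\nabla p_\lambda\|\le(1-\eta)\varphi(z)\sqrt{1-\tau^2}/\tau$. If $z\ge-L$, then $\varphi(z)\le(1+L)\bar q_\lambda$ by (8). If $z<-L$, then $\varphi(z)\le\eta/N$. In both cases $(1-\eta)\varphi(z)\le(1+L)p_\lambda$. ∎

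**Corollary 1.** *Under Assumption 1, Algorithm 1 is $(\epsilon,\delta)$-private for every $\mathcal B$ and $T$.*

*Proof.* If $\tau=1$, the output does not depend on the data. Otherwise, $N/\eta\ge4$ gives $(1+L)^2\le5.5\log(N/\eta)$. The squared Lipschitz constant is then at most $5.5/(50\zeta)\le1/(9\zeta)$, and Lemma 2 applies. ∎

**Theorem 2.** *Let $R_T$ be the regret of $\mathcal B$ when run without privacy. Under Assumption 1, Algorithm 1 has regret at most $R_T+(\eta+\tau^2)w$. For $\eta=\kappa$, this is at most*
$$R_T+51\,w\min\{1,\zeta\log(N/\kappa)\}.$$
*Suppose also that the non-private recommendation has gap at most $r$ with probability $1-\delta'$. Then for $a>0$, with probability at least $1-\delta'-\eta-e^{-a}$,*
$$f(\lambda^*)-f(\tilde\lambda)\le r+\tau^2f(\lambda^*)+2\tau\sqrt{2a}.$$

*Proof.* Let $g'=\tau f-\sqrt{1-\tau^2}\,g$. This is a draw from the prior independent of $(\tilde f,\hat\lambda)$, and $f=\sqrt{1-\tau^2}\,\tilde f+\tau g'$. We have $\mathbb E\tilde f(\hat\lambda)=w-R_T$, and a uniform point has mean gain zero. Hence
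$$\mathbb Ef(\tilde\lambda)=(1-\eta)\sqrt{1-\tau^2}\,(w-R_T).$$
The prefactor lies in $[1-\eta-\tau^2,1]$, which proves the first bound. The second follows from $\kappa\le\min\{1,\zeta\}$.

If $\tilde f(\hat\lambda)\ge\max\tilde f-r$, then $\tilde f(\hat\lambda)\geq\tilde f(\lambda^*)-r$, and so
$$f(\hat\lambda)\ge(1-\tau^2)f(\lambda^*)-r+\tau\sqrt{1-\tau^2}\,g(\lambda^*)+\tau g'(\hat\lambda).$$
Both $g(\lambda^*)$ and $g'(\hat\lambda)$ are standard normal. Each is below $-\sqrt{2a}$ with probability at most $e^{-a}/2$, and a union bound completes the proof. ∎

For example, fix $\sigma>0$ and let $\mathcal B$ be GP-UCB, recommending a uniformly random iterate. Theorem 1 of Srinivas et al. (2010), used with failure probability $1/T$, gives $R_T=O(\sqrt{\gamma_T\log(NT)/T})$. Here $\gamma_T$ is the maximum information gain. The private regret is then
$$O\left(\sqrt{\frac{\gamma_T\log(NT)}{T}}+\frac{w\,\kappa\log(1/\delta)\log(N/\kappa)}{\epsilon^2}\right).$$

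### 3.2 Private validation gain

Once $\tilde\lambda$ is private, the Laplace mechanism suffices to release its gain. Average $T$ new observations of $f(\tilde\lambda)$ and add Laplace noise of scale $\Delta/\epsilon$, where $\Delta=2\sqrt{\kappa\log(N/\delta)}$. Call the result $\tilde v$. For this continuous output, the sum in (7) becomes an integral.

**Theorem 3.** *Under Assumption 1, the pair $(\tilde\lambda,\tilde v)$ is $(2\epsilon,2\delta)$-private, and*
$$\mathbb E|\tilde v-f(\lambda^*)|\le R_T+(\eta+\tau^2)w+\sigma/\sqrt T+\Delta/\epsilon.$$

*Proof.* By a union bound, $\|f_{\mathcal V}-f_{\mathcal V'}\|_\infty\le\Delta$ with probability at least $1-\delta$. On this event, the densities $\mu,\mu'$ of $\tilde v$ given $\tilde\lambda=\lambda$ satisfy $\mu\le e^\epsilon\mu'$. Therefore
$$\big(p_\lambda(x)\mu-e^{2\epsilon}p_\lambda(x')\mu'\big)_+\le\big(p_\lambda(x)-e^\epsilon p_\lambda(x')\big)_+\mu.$$
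Integrate, sum over $\lambda$, and apply Corollary 1. The complementary event contributes at most $\delta$. The error bound follows from Theorem 2 and the triangle inequality. ∎

Observation noise contributes a vanishing term here. In Theorem 4 of Kusner et al., its contribution grows with $T$.

## 4 Without observation noise

The term $\log(1/\kappa)$ in (4) comes from mixing with the uniform distribution, whose regret is large. With exact evaluations we can mix with a distribution whose own regret is quadratic.

For any $f:\Lambda\to\mathbb R$ and $\tau>0$, define the *slope* at $\lambda$ and the *slope distribution* by
$$s_\lambda(f)=\max_{\lambda'\ne\lambda}\frac{(f(\lambda')-f(\lambda))_+}{d(\lambda,\lambda')},\qquad \nu_\lambda(f)\propto e^{-s_\lambda(f)/\tau}.$$
Since $s_{\lambda^*}=0$, the normalizing constant lies in $[1,N]$.

Let $\|f\|_{\rm Lip}=\max_{\lambda\ne\lambda'}|f(\lambda)-f(\lambda')|/d(\lambda,\lambda')$. Each slope is $1$-Lipschitz in this seminorm, so
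$$|\log\nu_\lambda(f)-\log\nu_\lambda(f')|\le2\|f-f'\|_{\rm Lip}/\tau.\tag{10}$$
If $f,f'$ correspond to $x,x'$, then $\|f-f'\|_{\rm Lip}\le\|x-x'\|$ by Cauchy–Schwarz.

> **Algorithm 2: Private optimization from exact evaluations**
>
> **Input:** the values of $f$ on $\Lambda$; $(\epsilon,\delta)$.
> 1. Set $\tau=18\sqrt{\zeta\log N}$ and draw $g\sim\mathcal{GP}(0,k_2)$.
>
> **Return:** $\arg\max(f+\tau g)$ with probability $1-1/N$, and a draw from $\nu(f)$ otherwise.

### 4.1 Sensitivity and privacy

**Theorem 4.** *For Algorithm 2, every $\log p_\lambda$ is $6\sqrt{\log N}/\tau$-Lipschitz. Hence the algorithm is $(\epsilon,\delta)$-private under Assumption 1.*

*Proof.* Let $\bar q_\lambda(x)$ be the probability that $\lambda$ maximizes $f+\tau g$. Put $z=\Phi^{-1}(\bar q_\lambda(x))$ and $L=2+2\sqrt{\log N}$. The function $p_\lambda=(1-1/N)\bar q_\lambda+\nu_\lambda/N$ is positive and Lipschitz. By Lemma 1 and (10), almost everywhere
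$$\tau\|\nabla p_\lambda\|\le(1-1/N)\varphi(z)+2\nu_\lambda/N.$$
If $z\ge-L$, then (8) bounds the right side by $(1+L)p_\lambda$.

Suppose $z<-L$. If $s_\lambda>0$, then to maximize $f+\tau g$ the point $\lambda$ must overtake the point attaining its slope. This has probability $\Phi(-s_\lambda/\tau)$. Thus $s_\lambda/\tau\le|z|$, which also holds when $s_\lambda=0$, and so $\nu_\lambda\ge e^{-|z|}/N$. Since $z^2/2-|z|\ge2\log N$,
$$\varphi(z)\le e^{-|z|}/N^2\le\nu_\lambda/N.$$
In this case $\tau\|\nabla p_\lambda\|\le3p_\lambda$.

Finally, $3\le1+L\le6\sqrt{\log N}$. Our choice of $\tau$ makes the Lipschitz constant $1/(3\sqrt\zeta)$, so Lemma 2 applies. ∎

### 4.2 Regret

Near-maximizers of a GP lie close to its maximizer. Ota (2026) proves sharp bounds of this kind for a fixed tolerance. We need a first-moment version for a random gap.

**Lemma 3.** *If a random point $\hat\lambda$, jointly distributed with $f$, has regret $R$, then $\mathbb E\,d(\hat\lambda,\lambda^*)\le2\sqrt{\pi wR}$.*

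*Proof.* Let $g$ be a draw from the prior independent of $(f,\hat\lambda)$. For $t>0$,
$$\sqrt{1+t^2}\,w=\mathbb E\max(f+tg)\ge\mathbb Ef(\hat\lambda)+t\,\mathbb E\max\{g(\hat\lambda),g(\lambda^*)\}=w-R+\frac{t\,\mathbb Ed(\hat\lambda,\lambda^*)}{\sqrt{2\pi}}.$$
Hence $\mathbb Ed(\hat\lambda,\lambda^*)\le\sqrt{2\pi}\,(R/t+tw/2)$. Take the infimum over $t$. ∎

**Lemma 4.** *For every $\tau>0$, a draw $\hat\lambda$ from $\nu(f)$ has regret $R\le220\,w\tau^2\log^2N$.*

*Proof.* Let $s_0=4\tau\log N$. Since $r_\lambda\le s_\lambda d(\lambda,\lambda^*)$, Lemma 3 shows that outcomes with $s_{\hat\lambda}\le s_0$ contribute at most $2s_0\sqrt{\pi wR}$ to $R$.

If $s_\lambda>s_0$, then $\nu_\lambda\le N^{-2}e^{-s_\lambda/(2\tau)}$. Let $Z_{\lambda\lambda'}=(f(\lambda')-f(\lambda))/d(\lambda,\lambda')$, which is standard normal for each fixed pair. Considering only the term $\lambda'=\lambda^*$ shows that
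$$r_\lambda e^{-s_\lambda/(2\tau)}\le D\sum_{\lambda'\ne\lambda}(Z_{\lambda\lambda'})_+\,e^{-Z_{\lambda\lambda'}/(2\tau)}.$$
Each summand has mean at most $(2\pi)^{-1/2}\int_0^\infty ze^{-z/(2\tau)}dz=4\tau^2/\sqrt{2\pi}$. There are fewer than $N^2$ pairs, so by (2) these outcomes contribute at most $4\tau^2w$. Altogether,
$$R\le2s_0\sqrt{\pi wR}+4\tau^2w\le R/2+2\pi s_0^2w+4\tau^2w.$$
Thus $R\le(64\pi\log^2N+8)\tau^2w\le220\,w\tau^2\log^2N$. ∎

**Theorem 5.** *Under Assumption 1, Algorithm 2 has regret at most $120\,w\tau^2=Cw\zeta\log N$.*

*Proof.* We have $\mathbb E[f\mid f+\tau g]=(f+\tau g)/(1+\tau^2)$. The first branch therefore has mean gain $w/\sqrt{1+\tau^2}$ and regret at most $w\tau^2/2$. By Lemma 4, the second branch contributes at most $220\,w\tau^2(\log^2N)/N$. Now use $(\log^2N)/N\le4/e^2$. ∎

Returning a fixed point when $\zeta\log N>1$ completes the proof of (5).

## 5 With unlimited evaluations

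We now prove lower bounds for arbitrary measurable output probabilities $p_\lambda(x)$, so they hold for every $T$ and $\sigma$. In this section, Assumption 1 holds, some neighbors have $k_1=1-\kappa$, and $\delta\le10^{-7}\sqrt\kappa$. Put
$$H=\log(\sqrt\kappa/\delta)\ge16,\qquad \zeta'=\kappa H/\epsilon^2.$$
If also $\delta\le\kappa$, then $\zeta/2\le\zeta'\le\zeta$. A restriction of the form $\delta\le C\sqrt\kappa$ is necessary. For $N=2$, the maximizers of neighbors differ with probability at most $\arccos(1-\kappa)/\pi\le\sqrt\kappa$, so the exact maximizer is $(0,\sqrt\kappa)$-private.

The main step is an approximate converse to Lemma 2. We replace each $p_\lambda$ by an average of its local quantiles. Averaging over a range of length about $\sqrt H$ divides the gradient by $\sqrt H$, which yields the sharp dependence on $\delta$.

**Lemma 5.** *If an $(\epsilon,\delta)$-private algorithm has regret $R$, then there is a random point $\hat\lambda$, jointly distributed with a draw from the prior, whose regret $\hat R$ satisfies $\hat R\le26R$ and*
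$$\frac w2\le\hat R+\frac{16}{\sqrt{\zeta'}}\,\mathbb E\,d(\hat\lambda,\lambda^*).\tag{11}$$

*Proof.* Use (1) with $\rho=1-\kappa$. The draw in the statement will be $u$, and $\lambda^*$ denotes its maximizer. Set
$$b=\sqrt\kappa,\qquad K=\sqrt H/4\ge1,\qquad \Gamma=\frac2{Kb},\qquad \theta=\Phi(-K-1).$$
Define
$$\xi_\lambda(u)=\theta^{-1}\,\mathbb E\big[(p_\lambda(x)-e^\epsilon p_\lambda(x'))_+\mid u\big],\qquad \xi=\sum_\lambda\xi_\lambda.$$
Since $\theta\ge\varphi(K+2)\ge\varphi(3K)$, privacy gives
$$\mathbb E\xi\le\delta/\theta\le\sqrt{2\pi}\,b\,e^{-23H/32}\le10^{-4}b.\tag{12}$$

*Step 1: averaging quantiles.* Let
$$Q_\lambda(u,z)=\min\{t:\Pr[p_\lambda(x)\le t\mid u]\ge\Phi(z)\},\qquad M_\lambda(u)=\frac1K\int_{-K-1}^{-1}Q_\lambda(u,z)\,dz.$$
The quantile $Q_\lambda$ lies in $[0,1]$ and is nondecreasing in $z$. Put $\ell_\lambda=Q_\lambda(u,-K-1)\le M_\lambda(u)$.

Lemma 1, applied to the indicators of the sets $\{p_\lambda\le t\}$, gives
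$$Q_\lambda(u',z)\le Q_\lambda\big(u,z+\|u-u'\|/b\big).$$
Shifting the interval of integration, we obtain for $\|u-u'\|\le b$
$$M_\lambda(u')-M_\lambda(u)\le\frac{\|u-u'\|}{Kb}\big(Q_\lambda(u,0)-\ell_\lambda\big).\tag{13}$$
In particular, $M_\lambda$ is Lipschitz.

Given $u$, the event $p_\lambda(x')\le\ell_\lambda$ has probability at least $\theta$ and is independent of $x$. So $\xi_\lambda\ge\mathbb E[(p_\lambda(x)-e^\epsilon\ell_\lambda)_+\mid u]$. As $Q_\lambda(u,0)$ is a conditional median of $p_\lambda(x)$, it follows that
$$Q_\lambda(u,0)\le e^\epsilon\ell_\lambda+2\xi_\lambda,\qquad \mathbb E[p_\lambda(x)\mid u]\le e^\epsilon\ell_\lambda+\xi_\lambda.$$
Combine the first inequality with (13) and $e^\epsilon-1\le2\epsilon$. Almost everywhere,
$$\|\nabla M_\lambda\|\le\Gamma(\epsilon M_\lambda+\xi_\lambda).\tag{14}$$
Summing the second inequality over $\lambda$ gives $1\le eS+\xi$, where $S=\sum_\lambda M_\lambda$. Thus
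$$S\le1/6\quad\Longrightarrow\quad\xi\ge1/2.\tag{15}$$

*Step 2: normalizing.* Let $\hat p_\lambda=M_\lambda/\max\{S,1/6\}$ and $\chi=\sum_\lambda\hat p_\lambda=\min\{1,6S\}$. These functions are bounded and Lipschitz. By (14), $\|\nabla S\|\le\Gamma(\epsilon S+\xi)$. The quotient rule and (15) then give, almost everywhere,
$$\|\nabla\hat p_\lambda\|\le\Gamma(2\epsilon\hat p_\lambda+6\xi_\lambda+6\hat p_\lambda\xi),\qquad \|\nabla\chi\|\le8\Gamma\xi.\tag{16}$$
Given $u$, draw $\hat\lambda$ according to the weights $\hat p_\lambda(u)$, placing the remaining mass $1-\chi(u)$ on $\lambda^*$.

*Step 3: regret.* Condition on $u$. By convexity and homogeneity, $r_\lambda(x)\ge\sqrt{1-\kappa}\,r_\lambda(u)$ for all $y$ in a half-space through the origin, hence with probability at least $1/2$. Also $p_\lambda(x)\ge Q_\lambda(u,-1)\ge M_\lambda(u)$ with probability at least $\Phi(1)>5/6$. Both events hold together with probability at least $1/3$, so
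$$R=\mathbb E\sum_\lambda p_\lambda(x)r_\lambda(x)\ge\frac{\sqrt{1-\kappa}}3\,\mathbb E\sum_\lambda M_\lambda(u)r_\lambda(u).$$
Since $\hat p_\lambda\le6M_\lambda$ and $\kappa\le1/2$, we get $\hat R\le18\sqrt2\,R\le26R$.

*Step 4: integration by parts.* Fix $\lambda_0\in\Lambda$ and note that $\langle\psi_\lambda-\psi_{\lambda_0},u\rangle=r_{\lambda_0}(u)-r_\lambda(u)$. Gaussian integration by parts and (16) give
$$\begin{aligned}
\mathbb E[\chi r_{\lambda_0}]-\hat R
&=\mathbb E\sum_\lambda\langle\nabla\hat p_\lambda,\psi_\lambda-\psi_{\lambda_0}\rangle\\
&=\mathbb E\sum_\lambda\langle\nabla\hat p_\lambda,\psi_\lambda-\psi_{\lambda^*}\rangle+\mathbb E\langle\nabla\chi,\psi_{\lambda^*}-\psi_{\lambda_0}\rangle\\
&\le2\Gamma\epsilon\,\mathbb Ed(\hat\lambda,\lambda^*)+20\,\Gamma D\,\mathbb E\xi.
\end{aligned}$$
Here $2\Gamma\epsilon=16/\sqrt{\zeta'}$. By (2) and (12), the last term is at most $0.02w$.

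The function $r_{\lambda_0}$ has mean $w$. By (9) and (2), its second moment is at most $w^2+D^2\le8w^2$. By (15), (12) and Markov's inequality, $\Pr[\chi<1]\le2\cdot10^{-4}$. Cauchy–Schwarz now gives $\mathbb E[\chi r_{\lambda_0}]\ge0.96w$, and (11) follows. ∎

**Theorem 6.** *For every kernel $k_2$, every $(\epsilon,\delta)$-private algorithm has regret at least $cw\min\{1,\zeta'\}$.*

*Proof.* Lemmas 5 and 3 give $w/2\le\hat R+32\sqrt{\pi w\hat R/\zeta'}$. One of the two terms is at least $w/4$. Hence $26R\ge\hat R\ge w\min\{1/4,\ \zeta'/(128^2\pi)\}$. ∎

Some kernels force a larger regret.

**Theorem 7.** *For every integer $3\le n\le1/\zeta'$, there is a normalized kernel with $cn\le\log N\le Cn\log(e/(n\zeta'))$ on which every $(\epsilon,\delta)$-private algorithm has regret at least $cwn\zeta'$.*

*Proof.* Let $\omega=\sqrt{n\zeta'}/512$. Let $\Lambda$ be an $\omega$-net of the unit sphere in $\mathbb R^n$ with $N\le(3/\omega)^n$, and take $\psi_\lambda=\lambda$. From $\mathbb E\|u\|^{-2}=1/(n-2)$ we get $\mathbb E\|u\|^{-1}\le\sqrt{3/n}$ and $\mathbb E\|u\|\ge\sqrt{n/3}$. The maximum gain lies between $\|u\|/2$ and $\|u\|$, so $\sqrt n/4\le w\le\sqrt n$. Since $w\le\sqrt{2\log N}$, we also have $\log N\ge n/32$.

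Put $\bar u=u/\|u\|$. Then $\|\lambda^*-\bar u\|\le\omega$, and
$$\|\lambda-\bar u\|^2=\|\lambda^*-\bar u\|^2+2r_\lambda(u)/\|u\|.$$
Hence $d(\lambda,\lambda^*)\le2\omega+\sqrt{2r_\lambda(u)/\|u\|}$. By Cauchy–Schwarz, the point in Lemma 5 satisfies $\mathbb Ed(\hat\lambda,\lambda^*)\le2\omega+2(\hat R/\sqrt n)^{1/2}$. Substituting into (11) gives
$$\frac{\sqrt n}{16}\le\hat R+32\left(\frac{\hat R}{\zeta'\sqrt n}\right)^{1/2}.$$
Therefore $26R\ge\hat R\ge c\sqrt n\min\{1,n\zeta'\}\ge cwn\zeta'$. ∎

Take $n=\lfloor1/\zeta'\rfloor$ and let $\zeta'\to0$ with $\delta\le10^{-7}\kappa$. Then $N\to\infty$ and the regret is at least $cw\zeta\log N$. This proves the last claim of the Main Theorem.

## 6 Privacy without the GP assumption

Definition 1 relies on the prior being correct. That reliance can be removed when the gain is a sum over records and each summand can be evaluated. Suppose
$$f_{\mathcal V}=m^{-1/2}\sum_{i=1}^m h_i,$$
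where $h_i:\Lambda\to\mathbb R$ is an arbitrary function determined by record $i$. If the $h_i$ are independent draws from $\mathcal{GP}(0,k_2)$, then neighbors have correlation $1-\kappa$ with $\kappa=1/m$.

> **Algorithm 3: Private optimization of a sum over records**
>
> **Input:** $h_1,\dots,h_m$; $\epsilon$.
> 1. Set $G=\sqrt{6\log(mN)}$ and $\tau=4G/(\epsilon\sqrt m)$.
> 2. Set $\bar f=m^{-1/2}\sum_i h_i\,\mathbf 1\{\|h_i\|_{\rm Lip}\le G\}$.
>
> **Return:** a draw from $\nu(\bar f)$.

**Theorem 8.** *Algorithm 3 is $\epsilon$-differentially private in the usual worst-case sense: replacing one $h_i$ changes each output probability by a factor of at most $e^\epsilon$. If the $h_i$ are independent draws from $\mathcal{GP}(0,k_2)$, its regret is at most*
$$\frac{Cw\log^2N\,\log(mN)}{m\epsilon^2}.$$
*For every $k_2$, every $\epsilon$-differentially private algorithm has regret at least $cw\min\{1,1/(m\epsilon^2)\}$ on such inputs.*

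*Proof.* Replacing one record changes $\bar f$ by at most $2G/\sqrt m$ in $\|\cdot\|_{\rm Lip}$, so (10) gives privacy.

For Gaussian inputs, $\Pr[\bar f\ne f]\le mN^2e^{-G^2/2}\le m^{-2}$. The range $\max f-\min f$ has mean $2w$ and is $D$-Lipschitz in $x$, so its second moment is at most $16w^2$. By Cauchy–Schwarz, the event $\bar f\ne f$ contributes at most $4w/m$ to the regret. Lemma 4 bounds the rest by $220\,w\tau^2\log^2N$.

For the lower bound, let a private algorithm have output $\tilde\lambda$, output probabilities $p_\lambda(\mathcal V)$, and regret $R$. Form $\mathcal V^i$ by replacing $h_i$ with an independent copy, and let $\lambda^i$ maximize $f_{\mathcal V^i}$. Since $h_i$ is centered and independent of $\mathcal V^i$,
$$\begin{aligned}
\mathbb Eh_i(\tilde\lambda)&=\mathbb E\sum_\lambda\big(p_\lambda(\mathcal V)-p_\lambda(\mathcal V^i)\big)\big(h_i(\lambda)-h_i(\lambda^i)\big)\\
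&\le2\epsilon\,\mathbb E\sum_\lambda p_\lambda(\mathcal V^i)\,d(\lambda,\lambda^i)\le4\epsilon\sqrt{\pi wR}.
\end{aligned}$$
The first inequality uses $|p_\lambda(\mathcal V)-p_\lambda(\mathcal V^i)|\le2\epsilon\,p_\lambda(\mathcal V^i)$, and the second is Lemma 3. Summing over $i$ gives $w-R\le4\epsilon\sqrt{\pi mwR}$. Hence $R\ge w\min\{1/2,\ 1/(64\pi m\epsilon^2)\}$. ∎

The quadratic rate therefore persists, up to logarithms, under the standard definition of privacy.

## 7 Related work

The model and the question are due to Kusner et al. (2015). Later work on private Bayesian optimization mostly protects other data or assumes other forms of trust. It covers outsourced inputs (Kharkovskii et al., 2020), locally private rewards (Zhou and Tan, 2021), federated agents (Dai et al., 2021), contextual bandits (Pavlovic et al., 2025) and posterior sample paths (Maciazek, 2026). Liu and Talwar (2019) and Papernot and Steinke (2022) select among candidates that are already private. We know of no earlier quadratic upper bound, and no lower bound, under Assumption 1.

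Closest to Section 6 is the work of Sopa et al. (2025), from whom we take the model of independent GP records. For smooth kernels they reach a local optimum of the average gain, with a privacy error of order $1/m$ up to logarithms. On that scale, Theorem 8 reaches the global optimum over $\Lambda$ with error of order $m^{-3/2}$ up to logarithms. Their method has the advantage of using noisy evaluations, in a number polynomial in the dimension. Algorithm 3 evaluates all of $\Lambda$.

Several of our tools have precedents. Hall et al. (2013) add GP noise to a function, and the rotation in Algorithm 1 is an instance of the Ornstein–Uhlenbeck mechanism of Balle et al. (2019). Their calibrations protect the whole function and would cost a factor of the rank $n$ here, where we pay a logarithm. Block et al. (2024) use GP perturbations to stabilize private learners. Definition 1 is akin to random differential privacy (Hall et al., 2012), and the hypothesis of Lemma 2 is metric privacy (Chatzikokolakis et al., 2013). The slope distribution is an exponential mechanism whose score follows the pairwise normalization of Raskhodnikova and Smith (2015) and resembles the gradient score of Reimherr and Awan (2019). Quadratic privacy costs are familiar for strongly convex losses (Bassily et al., 2014). Here the role of strong convexity is played by the quadratic growth of Gaussian processes (Ota, 2026).

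Our lower bounds belong to the fingerprinting tradition (Bun et al., 2014), in its integration-by-parts form (Cai et al., 2023). Steinke and Ullman (2016) obtain the sharp dependence on $\delta$ for marginal queries through group privacy. Lemma 5 obtains it by averaging quantiles, and applies to each kernel separately.

## 8 Conclusion

For each fixed kernel and small $\delta$, the optimal regret of private hyper-parameter release from exact evaluations is of order $\min\{1,\kappa\log(1/\delta)/\epsilon^2\}$. Any optimizer, with or without noise, can be made private at this additive cost times $O(\log(1/\kappa))$, with no additional evaluations.

Two questions remain. The kernel-dependent coefficient lies between $cw$ and $Cw\log N$, and we have not identified which property of the kernel determines it. We also do not know whether the term $\log(1/\kappa)$ in (4) is needed when evaluations are limited. Our constants are not optimized, and practical use would call for tighter numerical calibration.

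## References

- Bakry, D. and Ledoux, M. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.*, 1996.
- Balle, B., Barthe, G., Gaboardi, M. and Geumlek, J. Privacy amplification by mixing and diffusion mechanisms. *NeurIPS*, 2019.
- Bassily, R., Smith, A. and Thakurta, A. Private empirical risk minimization: efficient algorithms and tight error bounds. *FOCS*, 2014.
- Block, A., Bun, M., Desai, R., Shetty, A. and Wu, S. Oracle-efficient differentially private learning with public data. arXiv:2402.09483, 2024.
- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Bun, M., Ullman, J. and Vadhan, S. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- Cai, T. T., Wang, Y. and Zhang, L. Score attack: a lower bound technique for optimal differentially private learning. Preprint, 2023.
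- Chatzikokolakis, K., Andrés, M., Bordenabe, N. and Palamidessi, C. Broadening the scope of differential privacy using metrics. *PETS*, 2013.
- Cohen, J., Rosenfeld, E. and Kolter, Z. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.
- Dai, Z., Low, B. K. H. and Jaillet, P. Differentially private federated Bayesian optimization with distributed exploration. *NeurIPS*, 2021.
- Dwork, C., McSherry, F., Nissim, K. and Smith, A. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- Hall, R., Rinaldo, A. and Wasserman, L. Random differential privacy. *J. Privacy and Confidentiality*, 2012.
- Hall, R., Rinaldo, A. and Wasserman, L. Differential privacy for functions and functional data. *JMLR*, 2013.
- Kharkovskii, D., Dai, Z. and Low, B. K. H. Private outsourced Bayesian optimization. *ICML*, 2020.
- Kusner, M. J., Gardner, J. R., Garnett, R. and Weinberger, K. Q. Differentially private Bayesian optimization. *ICML*, 2015. arXiv:1501.04080.
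- Liu, J. and Talwar, K. Private selection from private candidates. *STOC*, 2019.
- Maciazek, T. Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995, 2026.
- McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.
- Ota, H. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.
- Papernot, N. and Steinke, T. Hyperparameter tuning with Rényi differential privacy. *ICLR*, 2022.
- Pavlovic, N., Salgia, S. and Zhao, Q. Differentially private kernelized contextual bandits. *AISTATS*, 2025.
- Raskhodnikova, S. and Smith, A. Efficient Lipschitz extensions for high-dimensional graph statistics and node private degree distributions. arXiv:1504.07912, 2015.
- Reimherr, M. and Awan, J. KNG: the K-norm gradient mechanism. *NeurIPS*, 2019.
- Sopa, G., Marusic, J., Avella Medina, M. and Cunningham, J. P. Differentially private hyperparameter tuning using local Bayesian optimization. arXiv:2502.06044, 2025.
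- Srinivas, N., Krause, A., Kakade, S. and Seeger, M. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- Steinke, T. and Ullman, J. Between pure and approximate differential privacy. *J. Privacy and Confidentiality*, 2016.
- Zhou, X. and Tan, J. Local differential privacy for Bayesian optimization. *AAAI*, 2021.
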